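\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{mtheorem}{Meta-Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{On the Critical Momentum for Chaos in the\\ Stochastic Heavy--Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two runs of the stochastic heavy--ball method that use the same minibatches may or may not approach each other. We locate the transition up to constant factors, for small learning rate $\eta$ and momentum $\beta$ with $\eta\ll1-\beta\ll\eta^{1/2}$. The objective is a smooth, possibly nonconvex, Morse function of quadratic growth. The gradient noise may be discrete and of low rank, but must excite every Hessian eigenvector at the critical points. Suppose that at each local minimizer the first nonquadratic term in the Birkhoff normal form of the associated oscillator has degree $m$. For $1-\beta\gg\eta^{1-1/m}$ the top Lyapunov exponent is negative, and if the local minimizer is unique, any two runs coalesce almost surely. For $1-\beta\ll\eta^{1-1/m}$ the exponent is positive from almost every initial state, and almost no two runs coalesce. The critical scale is $\eta^{3/4}$ for generic objectives and $\eta^{2/3}$ in the worst case. Both occur for strongly convex objectives.
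\end{abstract}

\begin{IEEEkeywords}
heavy--ball method, Lyapunov exponent, shear--induced chaos, Birkhoff normal form, randomly perturbed oscillators.
\end{IEEEkeywords}

\section{Introduction}

Consider the problem of minimizing $f(x)=\E f_\xi(x)$ over $x\in\R^d$, where $\xi$ is a random minibatch. Given independent copies $\xi_1,\xi_2,\dots$ of $\xi$, the stochastic form of Polyak's heavy--ball method \cite{Polyak} is
\begin{equation}\label{SHB}
x_{k+1}=x_k-\eta\nabla f_{\xi_{k+1}}(x_k)+\beta(x_k-x_{k-1}).
\end{equation}
Hu, Li and Zhou \cite{HLZ} model a noisy scheme of this kind by randomly perturbed nonlinear oscillators with friction $\alpha=(1-\beta)/\sqrt\eta$. For fixed $\alpha$ they bound the time their diffusion needs to pass a chain of saddle points and reach a local minimizer. The bound improves as $\alpha$ decreases. How far can the friction be lowered before convergence is lost?

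At a constant learning rate the iterates keep fluctuating. They can still converge pathwise, in the sense that runs with the same minibatches and different initial states coalesce. Comparing such runs is the usual route to convergence in Wasserstein distance \cite{DDB} and to algorithmic stability \cite{HRS}. The infinitesimal form of coalescence is negativity of the top Lyapunov exponent $\lambda$.

For a quadratic objective with additive noise and small $\eta$, runs coalesce for every $\beta\in[0,1)$. For the objectives studied here, the fluctuations are small whenever $1-\beta\gg\eta$, so one might expect the quadratic approximation to be reliable in that whole range. We show that it fails earlier, at a scale fixed by an integer $m\ge3$ that we call the \emph{order} of the minimizer (Definition \ref{order}). Below, $\ll$ means smaller by a large constant factor, which depends on the problem.

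\begin{mtheorem}
Let $f$ be a smooth Morse function of quadratic growth, with noise exciting every Hessian eigenvector at the critical points (Assumption \ref{ass}). Suppose that all local minimizers have the same finite order $m$.
\begin{enumerate}
\item[(a)] If $\eta^{1-1/m}\ll1-\beta\ll\eta^{1/2}$, then $\lambda\approx-(1-\beta)/2$. If there is only one local minimizer, any two runs coalesce almost surely, at least at this rate.
\item[(b)] If $\eta\ll1-\beta\ll\eta^{1-1/m}$, then $\lambda\gg1-\beta$ from almost every initial position and velocity, and almost no two runs coalesce.
\end{enumerate}
\end{mtheorem}

The precise statement is Theorem \ref{main}. It concerns the algorithm \eqref{SHB} itself, with no diffusion approximation. Generic minimizers have order $4$. For them we also show that chaotic runs are typically as far from each other as from the minimizer, up to a constant factor. Resonances between the square roots of the Hessian eigenvalues can lower the order to $3$. Chaos requires neither saddle points nor large steps: the theorem applies with $m=4$ to the strongly convex losses $f_\xi(x)=x^2+\cos x+\xi x$, where $\xi$ is a fair sign.

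In optimization, Wasserstein convergence of \eqref{SHB} on quadratics is proved in \cite{CGZ}. Deterministic momentum methods can cycle or be unstable on specially constructed convex objectives \cite{LRP,AK}. The mechanism here is shear--induced chaos, which has been analyzed for planar diffusions in \cite{BG,CE,BaxHopf,BaxOsc}, and by physical arguments for integrable systems in \cite{LK}. The closest two--sided result is Baxendale's stability diagram for the planar Hopf normal form with additive white noise \cite{BaxHopf}. When its origin is stable, that model shows the scaling of our case $m=4$.

In higher dimension, Bedrossian, Blumenthal and Punshon-Smith \cite{BBPS} prove positivity of $\lambda$ for weakly damped bilinear diffusions, under a bracket condition on the projective process. We take two ideas from them: a small exponent forces regularity of a limiting invariant measure, and homogeneity produces shear. Our entropy inequality is of the type found by Furstenberg, Ledrappier and Baxendale \cite{Fur,Led,BaxEnt}. The passage from $\lambda>0$ to non--coalescence uses Yomdin's reparametrization \cite{Yom}, in the spirit of Burguet \cite{Bur}. What we add is a blow--up at the minimizer that accommodates discrete noise, together with a rigidity lemma for complete flags. The lemma needs no bracket, non--resonance or twist condition, which is why the two bounds match for every finite order.

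Section \ref{osc} gives the setting and Section \ref{heur} explains the exponent informally. Section \ref{ham} contains the Hamiltonian ingredients. Section \ref{proof} proves the main theorem, with two technical proofs placed in the appendices. Section \ref{concl} discusses its limits.

\section{The Method as a Randomly Perturbed Oscillator}\label{osc}

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] Each $f_\xi$ is $C^\infty$. The quantities $|f_\xi(0)|$, $|\nabla f_\xi(0)|$ and, for each $j\ge2$, $\sup_x\|\nabla^jf_\xi(x)\|$ are bounded by nonrandom constants.
\item[(ii)] All critical points of $f$ are nondegenerate, and $x\cdot\nabla f(x)\ge c|x|^2$ for some $c>0$ and all large $|x|$.
\item[(iii)] If $x^*$ is critical and $e$ is an eigenvector of $\nabla^2f(x^*)$, then $\E(e\cdot\nabla f_\xi(x^*))^2>0$.
\end{enumerate}
\end{assumption}

This is assumed throughout. Condition (iii) holds in particular when the noise covariance is positive definite. Put
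\begin{equation}\label{par}
\eps=\sqrt\eta,\quad\kappa=1-\beta,\quad\alpha=\kappa/\eps,\quad T=\eta/\kappa,
\qquad\text{so that}\qquad\eps=\alpha T,\quad\eps^2=\kappa T.
\end{equation}
The friction $\alpha$ and the temperature $T$ are always taken sufficiently small. Constants $c,C>0$ do not depend on them and may change from line to line.

Let $v_k=(x_k-x_{k-1})/\eps$ and $z_k=(x_k,v_k)$. One step of \eqref{SHB} is the diffeomorphism $F_\xi$ given by $v'=\beta v-\eps\nabla f_\xi(x)$ and $x'=x+\eps v'$. With
\[
H(x,v)=\tfrac12|v|^2+f(x),\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad X=J\nabla H,
\]
it reads
\begin{equation}\label{step}
F_\xi=\mathrm{id}+\eps X+\kappa b+\eps G_\xi+\eps^2Y_\xi .
\end{equation}
Here $b=(0,-v)$ is the friction field, $G_\xi=(0,\nabla f-\nabla f_\xi)$ has mean zero, and $Y_\xi=(-\alpha v-\nabla f_\xi,0)$. Set $\varphi_k=F_{\xi_k}\circ\dots\circ F_{\xi_1}$ and
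\[
\lambda(z)=\limsup_{k\to\infty}\frac1k\ln\|D\varphi_k(z)\|.
\]
We have $\|DF_\xi-I\|\le C\eps$ and $DF_\xi^\top J\,DF_\xi=\beta J$. Consequently
\begin{equation}\label{sympl}
\det D\varphi_k=\beta^{dk},\qquad\|(D\varphi_k)^{-1}\|=\beta^{-k}\|D\varphi_k\|,\qquad\lambda\ge\tfrac12\ln\beta .
\end{equation}

The \emph{equilibria} are the finitely many points $O=(x^*,0)$ with $\nabla f(x^*)=0$. We call $O$ a \emph{minimizer} if $x^*$ is a local minimum of $f$, and a \emph{saddle} otherwise. Let $R(z)$ be the distance from $z$ to the equilibria, so that $R\asymp|v|+|\nabla f(x)|$. Let $\rho(z)$ be the distance to the minimizers, truncated at $1$.

\begin{proposition}\label{conc}
Fix any initial state $z_0$.
\begin{enumerate}
\item[(a)] We have $\sup_k\E|z_k|^4\le C(1+|z_0|^4)$, and almost surely $\limsup_N\frac1N\sum_{k<N}R(z_k)^2\le CT$. Every stationary law $\pi$ satisfies $\int R^2d\pi\le CT$.
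\item[(b)] Let $j\ge1$ be an integer. If $\alpha$ and $T\ln(1/\eps)$ are small enough in terms of $j$, then almost surely $\limsup_N\frac1N\sum_{k<N}\rho(z_k)^j\le C_jT^{j/2}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{appA}. By (a), the long--run mean of $|\nabla f(x_k)|^2$ is $O(T)$ on both sides of the transition.

\section{Heuristic Derivation of the Critical Exponent}\label{heur}

This section is only motivation. Near a minimizer the method oscillates with amplitude $\sqrt T$, and friction acts over about $1/\kappa$ steps. A term of degree $m$ in the energy changes the Jacobian of one step by about $\eps T^{(m-2)/2}$. Most such terms average out over the oscillations. The first one that does not accumulates, before friction acts, a shear of size
\begin{equation}\label{Gamma}
\Gamma_m=\frac{\eps T^{(m-2)/2}}{\kappa}=\Big(\frac{\eta^{1-1/m}}{1-\beta}\Big)^{m/2}.
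\end{equation}
For small $\Gamma_m$, friction should win. For large $\Gamma_m$, shear stretches tangent vectors linearly in time, and the noise keeps turning them back toward directions that are stretched. The difficulty is to exclude cancellations between successive stretchings, since the averaged nonlinear flow need not be integrable.

\section{Hamiltonian Formulation Near a Minimizer}\label{ham}

\subsection{The order of a minimizer}

At an equilibrium $O=(x^*,0)$ put $S=\nabla^2f(x^*)$ and $H_2(x,v)=\frac12(|v|^2+x^\top Sx)$. The linearization of $X$ is $A(x,v)=(v,-Sx)$. A \emph{canonical chart} is a smooth symplectic map $y=\Psi(z)$, defined near $O$, with $\Psi(O)=0$ and $D\Psi(O)=I$.

\begin{definition}\label{order}
The \emph{order} of a minimizer $O$ is the supremum of the integers $n\ge3$ such that $H-H(O)=H_2(y)+O(|y|^n)$ in some canonical chart.
\end{definition}

At a minimizer, the closure $\mathbb T$ of $\{e^{tA}\}$ is a compact group. Write $\overline P$ for the average of a function $P$ over $\mathbb T$. We use the Birkhoff--Gustavson normal form \cite{Gus} as follows. Suppose that $H-H(O)=H_2+P+O(|y|^{n+1})$ in a canonical chart, with $P$ a homogeneous polynomial of degree $n\ge3$. Then the same holds in another canonical chart with $\overline P$ in place of $P$.

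In this situation the order equals $n$ exactly when $\overline P\ne0$. Indeed, if $\overline P=0$ it exceeds $n$. Conversely, if a canonical change removes $P$, the lowest term of its Lie series gives $P=\{H_2,\chi\}$ for a polynomial $\chi$, and such a bracket has average zero. At a minimizer of finite order $m$ we therefore fix a canonical chart in which
\begin{equation}\label{NF}
H-H(O)=H_2+K+O(|y|^{m+1}),\qquad K\ne0,\qquad K\circ e^{tA}=K,
\end{equation}
with $K$ a homogeneous polynomial of degree $m$. Let $\cN=\{u:\partial_uK\equiv0\}$, a proper subspace of $\R^{2d}$.

To compute the order, choose orthonormal coordinates with $S=\mathrm{diag}(\omega_i^2)$, $\omega_i>0$.
\begin{enumerate}
\item Averaging the cubic Taylor term shows that the order is $3$ if and only if $\partial_i\partial_j\partial_lf(x^*)\ne0$ for some indices with $\omega_i+\omega_j=\omega_l$.
\item Suppose that $\sum n_i\omega_i\neq0$ for all integers with $0<\sum|n_i|\le4$. The cubic term can be removed, and the averaged quartic term is $\sum B_{ij}I_iI_j$ with $I_i=v_i^2+\omega_i^2x_i^2$. Call $O$ \emph{generic} if moreover every $B_{ii}\neq0$. Now $B_{ii}$ is a positive multiple of $\partial_i^4f(x^*)$ plus a function of lower derivatives. Genericity is thus an open condition of full measure on the fourth order Taylor polynomial.

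A generic minimizer has order $4$ and $\cN=\{0\}$. Indeed, $\cN$ is $A$--invariant and hence a sum of $(x_i,v_i)$--planes, while $K$ vanishes on $\cN$ and on none of these planes.
\item Every $m\ge3$ occurs for a strongly convex objective. Take $\frac12(x_1^2+(m-1)^2x_2^2)+\tau\chi(x)x_1^{m-1}x_2$, with $\chi$ a smooth cutoff equal to $1$ near $0$ and $\tau\neq0$ small.
\end{enumerate}

In a canonical chart, \eqref{step} and Taylor's formula give
\begin{equation}\label{chart}
\wh F_\xi:=\Psi\circ F_\xi\circ\Psi^{-1}=\mathrm{id}+\eps\wh X+\kappa\wh b+\eps\wh G_\xi+O(\eps^2)\quad\text{in $C^1$ near $0$},
\end{equation}
uniformly in $\xi$. Hats on vector fields denote push--forwards. In particular $\wh X=J\nabla(H\circ\Psi^{-1})$, $\E\wh G_\xi=0$, $\wh b(0)=0$ and $D\wh b(0)=Db$.

\subsection{A rigidity lemma}

The field $X_K=J\nabla K$ preserves $H_2$, so its flow $\Phi_t$ is complete. This flow commutes with $\mathbb T$. A \emph{complete flag} is a chain of subspaces $\zeta_1\subset\dots\subset\zeta_{2d}$ of $\R^{2d}$ with $\dim\zeta_i=i$.

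\begin{lemma}\label{rigid}
Let $\cZ$ be the manifold of complete flags. If $\cN=\{0\}$, it may instead be the sphere of directions. Let $\nu$ be a finite measure on $\R^{2d}\times\cZ$ that is invariant under $(y,\zeta)\mapsto(\Phi_ty,D\Phi_t(y)\zeta)$. If $\nu$ is absolutely continuous with respect to $\mathrm{Leb}\otimes\nu'$ for a finite measure $\nu'$ on $\cZ$, then $\nu=0$.
\end{lemma}

\begin{IEEEproof}
Write $[y,u]=y^\top Ju$. Since $A\cN=\cN$ and $[Au,u]=2H_2(u)>0$ for $u\ne0$, this form is nondegenerate on $\cN$. Let $\Pi$ be the projection along $\cN$ onto its symplectic complement. The field $X_K$ takes values in that complement, because $[X_K,u]=\partial_uK$. Also $DX_K$ vanishes on $\cN$, so $D\Phi_t$ fixes $\cN$ pointwise.

Given a flag $\zeta$, take the least $i$ with $\zeta_i\not\subset\cN$ and choose $u\in\zeta_i\setminus\cN$. The vector $\Pi u$ is determined up to a nonzero factor, and $D\Phi_t(y)u$ is a valid choice for the flag $D\Phi_t(y)\zeta$. In the case of the sphere, take $u=\zeta$. Define
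\[
p=\nabla K(y)\cdot u,\qquad q=[\Pi y,\Pi u].
\]
Both are linear in $\Pi u$. Hence $q/p$ is a well--defined Borel function of $(y,\zeta)$ on $\{p\ne0\}$.

Along $(\Phi_ty,D\Phi_t(y)u)$ the quantity $p$ is constant, since $K\circ\Phi_t=K$. Euler's identity gives
\[
\dot q=[X_K,u]+[y,J\nabla^2K\,u]=p-y^\top\nabla^2K\,u=-(m-2)p.
\]
Thus $q/p\to-\infty$ along every orbit in $\{p\neq0\}$, and Poincar\'e recurrence gives $\nu(p\ne0)=0$. For each fixed $\zeta$, however, $p$ is a nonzero polynomial in $y$, because $u\notin\cN$. Absolute continuity gives $\nu(p=0)=0$.
\end{IEEEproof}

\section{Rigorous Proof of the Transition}\label{proof}

\subsection{Contraction when the shear is small}

\begin{proposition}\label{stable}
Suppose that every minimizer has order at least $m$, that $\Gamma_m\le1$, and that $\alpha,T$ are small enough. Then for each $z$, almost surely,
\[
\lambda(z)\le-\kappa\big(\tfrac12-C\sqrt T-C\Gamma_m\big).
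\]
If there is only one minimizer, then for each $z'\neq z$ the same bound holds almost surely for $\limsup_k\frac1k\ln|\varphi_k(z')-\varphi_k(z)|$.
\end{proposition}

\begin{IEEEproof}
For the first claim let $z_k'=z_k$ and $u_k=D\varphi_k(z)u_0$, with $u_0$ a basis vector. For the second let $z'_k=\varphi_k(z')$ and $u_k=z_k'-z_k$. In both cases $u_{k+1}=(I+O(\eps))u_k$.

At a minimizer $O$, take a canonical chart with $H-H(O)=H_2+O(|y|^m)$. By \eqref{chart},
\begin{equation}\label{jac}
D\wh F_\xi(y)=I+\eps(A+\alpha Db)+\eps D\wh G_\xi(y)+O(\eps|y|^{m-2}+\kappa|y|+\kappa T).
\end{equation}
The positive definite form $Q(u)=|u_v|^2+u_x^\top Su_x+\alpha\,u_x\cdot u_v$ satisfies
\begin{equation}\label{Q}
\nabla Q(u)\cdot(A+\alpha Db)u=-\alpha Q(u).
\end{equation}
For $(z,z')$ near $(O,O)$ set $Q_{z,z'}(u)=Q(\wh u)$, where $\wh u=\int_0^1D\Psi(z+t(z'-z))u\,dt$. Using cutoffs, extend this to a smooth family of forms that are uniformly equivalent to $|u|^2$ and equal to $|u|^2$ outside a compact set. Then $V_k=\frac12\ln Q_{z_k,z'_k}(u_k)$ satisfies $|V_{k+1}-V_k|\le C\eps$.

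Suppose that $z_k$ and $z_k'$ are within a small fixed distance $r$ of $O$. Then $\wh u_{k+1}$ is obtained from $\wh u_k$ by applying the average of \eqref{jac} over the segment from $\Psi(z_k)$ to $\Psi(z'_k)$. Write $\rho_k=\rho(z_k)+\rho(z_k')$. From \eqref{Q}, $\E D\wh G_\xi=0$ and $\ln t\le t-1$ we get
\[
\E(V_{k+1}-V_k\mid\xi_1,\dots,\xi_k)\le-\tfrac12\kappa+C\big(\kappa T+\kappa\rho_k+\eps\rho_k^{m-2}\big).
\]
In every other configuration $\rho_k\ge r$, since either $z_k=z_k'$ or there is only one minimizer. The inequality then follows from the bound $C\eps$, after enlarging $C$.

Finally, $\Gamma_m\le1$ means $\eps\ge T^{m/2}$, so $T\ln(1/\eps)$ is small. Sum over $k$. The strong law for bounded martingale differences and Proposition \ref{conc}(b), with $j=1$ and $j=m-2$, give both claims.
\end{IEEEproof}

\subsection{An entropy inequality}

We extend the chain to $\R^{2d}\times\cZ$ in two ways. In each, a diffeomorphism $F$ has a smooth lift $\wt F$ compatible with composition, and hence a vector field $V$ has a lift $\wt V$.

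\emph{Flags.} Here $\cZ$ is the manifold of complete flags and $\wt F(z,\zeta)=(F(z),DF(z)\zeta)$. The reference measure is Lebesgue measure times the rotation invariant probability on $\cZ$. We start from $z_0$ with a bounded, compactly supported density and an independent uniform flag. Put
\[
\Lambda=\limsup_N\tfrac1N\E\ln\|D\varphi_N(z_0)\|,\qquad h=\kappa+\max(\Lambda,0).
\]

\emph{Pairs.} Here $\cZ=[0,\infty)\times\mathbb S^{2d-1}$, and $\zeta=(s,u)$ encodes a second state $z'=z+su$. The lift is
\[
\wt F(z,s,u)=\big(F(z),\,s|Mu|,\,Mu/|Mu|\big),\qquad M=\int_0^1DF(z+tsu)\,dt.
\]
On the invariant boundary $\{s=0\}$ it acts on tangent directions. The reference measure is $dz\,d(\ln s)\,du=|z-z'|^{-2d}dz\,dz'$. We start from $(z_0,z_0')$ with a bounded, compactly supported Lebesgue density, and put $h=\kappa$.

Initial states are always independent of the minibatches.

\begin{lemma}\label{entropy}
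In both extensions the Ces\`aro averages of the laws of $(z_k,\zeta_k)$ are tight. Each limit point $\mu$ is stationary and satisfies
\[
\E\|(\wt F_\xi)_*\mu-\mu\|_{\rm TV}^2\le Ch,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{IEEEproof}
Tightness follows from Proposition \ref{conc}(a), and stationarity from the Feller property. Take densities and Jacobians with respect to the reference measure. Let $p_k$ be the density at time $k$ and $p_k^\xi$ that of its image under $\wt F_\xi$, so that $p_{k+1}=\E p_k^\xi$. The entropies $\mathcal S_k=\int p_k\ln p_k$ are finite. A change of variables and the chain rule give
\begin{equation}\label{tele}
\sum_{k<N}\E\int p_k^\xi\ln\frac{p_k^\xi}{p_{k+1}}=\mathcal S_0-\mathcal S_N-\E\ln\operatorname{Jac}\wt\varphi_N(z_0,\zeta_0).
\end{equation}
We have $-\mathcal S_N\le O(\ln N)$, because $\E|z_N|^2=O(1)$ and, for pairs, $\E|\ln s_N|=O(N)$.

A matrix $M$ acts on flags with Jacobian $\prod_{i<j}r_j/r_i$, where $r_i\in[\|M^{-1}\|^{-1},\|M\|]$ is its stretching factor on $\zeta_i/\zeta_{i-1}$. By \eqref{sympl}, for flags,
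\[
-\ln\operatorname{Jac}\wt\varphi_N\le dN|\ln\beta|+\tbinom{2d}2\big(2\ln\|D\varphi_N\|+N|\ln\beta|\big).
\]
For pairs, $\operatorname{Jac}\wt\varphi_N=\beta^{2dN}(s_0/s_N)^{2d}$, and $\E\ln s_N$ is bounded above. In either case \eqref{tele} is at most $ChN+o(N)$.

Let $\mu_N$ be the average of the laws at times $0,\dots,N-1$, and $\mu_N'$ the average at times $1,\dots,N$. Pinsker's inequality and convexity give $\E\|(\wt F_\xi)_*\mu_N-\mu_N'\|_{\rm TV}^2\le Ch+o(1)$. Weak lower semicontinuity of total variation and Fatou's lemma finish the proof.
\end{IEEEproof}

\subsection{Blow--up when the shear is large}

Suppose that every minimizer has order at most $m$. Consider a sequence of parameters, and of stationary laws $\mu$ for one of the two extensions, such that
\begin{equation}\label{seq}
\alpha\to0,\qquad T\to0,\qquad\Gamma_m\to\infty,\qquad\E\|(\wt F_\xi)_*\mu-\mu\|_{\rm TV}^2=O(\kappa).
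\end{equation}
Fix an equilibrium $O$. Let $\Psi$ be the chart \eqref{NF} if $O$ is a minimizer, and $\Psi(z)=z-O$ otherwise. Restrict $\mu$ to the set where $z$ (and $z'$, for pairs) lies in a small fixed ball about $O$. Push it forward by the lift of $\Psi/\sqrt T$. Let $\nu$ be a vague limit of these measures along a subsequence, and let $\nu'$ be its marginal on $\cZ$.

\begin{proposition}\label{blow}
For flags, $\nu=0$. For pairs, $\nu\{s=0\}=0$ if $O$ is a saddle or a minimizer with $\cN=\{0\}$.
\end{proposition}

\begin{IEEEproof}
Put $X_T(y)=\wh X(\sqrt Ty)/\sqrt T$, which tends to $Ay$ locally in $C^1$. Recall that $\eps/\sqrt T=\sqrt\kappa$. By \eqref{chart}, one step in the coordinate $y=\Psi(z)/\sqrt T$ is
\[
y\mapsto y+\eps X_T(y)+\sqrt\kappa\,\wh G_\xi(\sqrt Ty)+O(\kappa),
\]
locally in $C^1$. The noise term is the constant vector $\sqrt\kappa\,G_\xi(O)$ plus a mean zero field of size $O(\eps)$ in $C^1$. Since $\eps^2\le\kappa$, Taylor's formula gives, for $\phi\in C_c^\infty(\R^{2d}\times\cZ)$,
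\begin{equation}\label{exp}
\phi\circ\wt F_\xi-\phi=\eps\wt X_T\phi+\sqrt\kappa\,G_\xi(O)\cdot\nabla_y\phi+\eps e_\xi+O(\kappa).
\end{equation}
Here $e_\xi$ is uniformly bounded and $\E e_\xi=0$. All terms vanish outside a fixed compact set.

\emph{Step 1: linear invariance.} By stationarity, the expectation of \eqref{exp} has integral zero. Divide by $\eps$ and use $\kappa/\eps=\alpha\to0$. We get $\int\wt A\phi\,d\nu=0$ for every $\phi$. Thus $\nu$ is invariant under the lift of $e^{tA}$.

\emph{Step 2: absolute continuity.} Integrate \eqref{exp} for fixed $\xi$ and divide by $\sqrt\kappa$. Since $\eps/\sqrt\kappa\to0$, the last condition in \eqref{seq} gives
\[
\E\Big|G_\xi(O)\cdot\int\nabla_y\phi\,d\nu\Big|^2\le C\|\phi\|_\infty^2 .
\]
Let $\mathcal V$ be the subspace of vectors $e\in\R^{2d}$ for which $|\int e\cdot\nabla_y\phi\,d\nu|\le C_e\|\phi\|_\infty$ for all $\phi$. It contains $(0,g)$ for every $g$ in the range of the noise covariance at $x^*$. The action of $e^{tA}$ on $\cZ$ does not depend on $y$, so Step 1 implies $A\mathcal V\subset\mathcal V$. Now $A(0,g)=(g,0)$ and $A^2(0,g)=(0,-Sg)$. By Assumption \ref{ass}(iii), no proper $S$--invariant subspace contains the range of the covariance. Hence $\mathcal V=\R^{2d}$.

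It follows that translation of $\nu$ in $y$ is continuous in total variation. The mollifications of $\nu$ in $y$ therefore converge to $\nu$ in total variation. Each of them is absolutely continuous with respect to $\mathrm{Leb}\otimes\nu'$, and so is $\nu$.

\emph{Step 3: saddles.} At a saddle, $e^{tA}$ multiplies some nonzero linear functional by $e^{\sigma t}$ with $\sigma>0$. By Poincar\'e recurrence, the $y$--marginal of $\nu$ is carried by its kernel. Step 2 gives $\nu=0$.

\emph{Step 4: minimizers.} Let $O$ have order $n\le m$. Then $X_T(y)=Ay+T^{(n-2)/2}(X_K(y)+O(\sqrt T))$, locally in $C^1$. Apply \eqref{exp} to the average $\overline\phi$ of $\phi$ over the lifted action of $\mathbb T$, for which $\wt A\,\overline\phi=0$. Take expectations, integrate, and divide by $\eps T^{(n-2)/2}=\kappa\Gamma_n$. Since $\Gamma_n\ge\Gamma_m\to\infty$, we obtain $\int\wt X_K\overline\phi\,d\nu=0$.

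The group $\mathbb T$ preserves $\nu$ and commutes with $\Phi_t$, so $\int\wt X_K\phi\,d\nu=0$ too. Thus $\nu$ is invariant under the lift of $\Phi_t$. Apply Lemma \ref{rigid} to $\nu$ in the case of flags, and to its restriction to $\{s=0\}$ in the case of pairs.
\end{IEEEproof}

The last ingredient, proved in Appendix \ref{appB}, passes from tangent vectors to pairs of runs without any condition on $\cN$.

\begin{lemma}\label{yomdin}
Fix $\eta$, $\beta$ and $\lambda_0>0$. There is $\delta>0$ with the following property. For every minibatch sequence and every $z$, almost every $z'$ with $\limsup_k|\varphi_k(z')-\varphi_k(z)|<\delta$ satisfies $\lambda(z')\le\lambda_0$.
\end{lemma}

\subsection{Main Theorem}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $m\ge3$ be an integer.
\begin{enumerate}
\item[(a)] Suppose that every minimizer has order at least $m$. For each $\theta>0$ there is $C$ such that, if
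\[
C\eta^{1-1/m}\le1-\beta\le\eta^{1/2}/C,
\]
then for every $z$, almost surely $\lambda(z)\le-(\frac12-\theta)(1-\beta)$. If there is only one minimizer, then also for every $z\ne z'$, almost surely
\[
\limsup_{k\to\infty}\frac1k\ln|\varphi_k(z)-\varphi_k(z')|\le-(\tfrac12-\theta)(1-\beta).
\]
\item[(b)] Suppose that every minimizer has order at most $m$. For each $L>0$ there is $C$ such that, if
\begin{equation}\label{window}
C\eta\le1-\beta\le\eta^{1-1/m}/C,
\end{equation}
then almost surely $\lambda(z)\ge L(1-\beta)$ for Lebesgue almost every $z\in\R^{2d}$. Moreover, almost surely, for every $z$ the set of $z'$ with $|\varphi_k(z)-\varphi_k(z')|\to0$ is Lebesgue null.
\item[(c)] Suppose that every minimizer is generic. For each $\theta>0$ there are $C,\delta>0$ such that, if \eqref{window} holds with $m=4$ and $(z_0,z_0')$ has a bounded, compactly supported density, then
\[
\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbf P\Big(|\varphi_k(z_0)-\varphi_k(z_0')|\le\delta\sqrt{\eta/(1-\beta)}\Big)\le\theta .
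\]
\end{enumerate}
\end{theorem}

Every order is at least $3$. So (a) with $m=3$ applies to every problem satisfying Assumption \ref{ass}, and (b) shows that its exponent $2/3$ cannot be increased.

\begin{IEEEproof}
For $C\ge1$, either parameter range forces $\eta\le1$ and $\alpha,T\le1/C$. By \eqref{Gamma}, $\Gamma_m\le C^{-m/2}$ in (a), and $\Gamma_m\ge C^{m/2}$ under \eqref{window}. Part (a) is now Proposition \ref{stable}.

(b) We first claim that, for large $C$, every bounded, compactly supported initial density has $\Lambda\ge(L+1)\kappa$. Otherwise Lemma \ref{entropy} supplies a sequence satisfying \eqref{seq} for flags. Its laws obey $\int R^2d\mu=O(T)$, and there are finitely many equilibria. Along a subsequence, a ball of radius $O(\sqrt T)$ about one equilibrium therefore has mass bounded below. The corresponding limit $\nu$ is nonzero, contrary to Proposition \ref{blow}.

Now fix such parameters and let $g(z)=\mathbf P(\lambda(z)<L\kappa)$. Discarding finitely many steps does not change $\lambda$. So $g(z_k)$ is a martingale that converges to the indicator of $\{\lambda(z_0)<L\kappa\}$. Suppose that $g>0$ on a set of positive measure. Start from a density on that set. Each $z_k$ has a density, so $\{g>1-\tau\}$ has positive measure for every $\tau>0$. Start instead from the uniform law on a bounded subset of $\{g>1-\tau\}$ of positive measure. Since $\|DF_\xi\|\le2$, the reverse Fatou lemma gives $\Lambda\le\E\lambda(z_0)\le L\kappa+\tau$. This contradicts the claim when $\tau<\kappa$.

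Hence $g=0$ almost everywhere, and Fubini's theorem gives the first assertion. The second follows from Lemma \ref{yomdin} with $\lambda_0=L\kappa/2$.

(c) Suppose that the assertion fails for a sequence with $C\to\infty$ and $\delta\to0$. For each member, take a Ces\`aro limit along times realizing the limsup. Lemma \ref{entropy} gives laws for pairs that satisfy \eqref{seq} and $\mu\{s\le\delta\sqrt T\}\ge\theta$. By Chebyshev's inequality, $\mu\{R>r\sqrt T\}\le\theta/2$ for a fixed large $r$. At some equilibrium, a subsequential limit therefore has $\nu\{s=0\}>0$. Generic minimizers have $\cN=\{0\}$, so this contradicts Proposition \ref{blow}.
\end{IEEEproof}

\section{Conclusion and Further Discussions}\label{concl}

Under Assumption \ref{ass}, with all minimizers of finite order $m$, the stochastic heavy--ball method becomes chaotic at $1-\beta\asymp\eta^{1-1/m}$. At that scale its mean squared gradient is still $O(\eta^{1/m})$. Accuracy and pathwise stability thus impose different limits on the momentum.

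The constants depend on the objective, the noise and the dimension. Those in parts (b) and (c) come from compactness and are not explicit. We do not prove that $\lambda$ changes sign only once inside the critical window, and a gap remains when the minimizers have different orders. Part (b) concerns almost every position and velocity, so it does not cover a start exactly from rest. Interpolating problems, whose noise vanishes at a minimizer, are excluded by Assumption \ref{ass}(iii).

\appendices

\section{Proof of Proposition \ref{conc}}\label{appA}

For a function $U$ write $\Delta U(z)=U(F_\xi z)-U(z)$. We have $1+R\asymp1+|z|$ and $|\Delta z|\le C\eps(1+R)$. In particular, a step that starts or ends in a fixed bounded set has length $O(\eps)$.

\emph{Part (a).} Let $L_f=\sup\|\nabla^2f\|$. From $\E\Delta v=-\kappa v-\eps\nabla f$ and $\Delta x=\eps(v+\Delta v)$ we get
\begin{align*}
\E\Delta H&\le-\kappa|v|^2+C\eps^2(1+R^2),\\
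\E\Delta(v\cdot\nabla f)&\le\eps\big(2L_f|v|^2-|\nabla f|^2+\alpha|v||\nabla f|\big)+C\eps^2(1+R^2).
\end{align*}
Let $W=H+\alpha(4L_f+2)^{-1}v\cdot\nabla f+C_0$, with $C_0$ so large that $W\asymp1+|z|^2$. Since $\eps^2=\kappa T$ and $T$ is small,
\begin{equation}\label{drift}
\E\Delta W\le\kappa(-cR^2+CT),\qquad|\Delta W|\le C\eps(R+\eps)(1+R).
\end{equation}
Hence $\E\Delta(W^2)\le\kappa(-cW^2+C)$. This gives the fourth moment bound, and also $\int W^2d\pi<\infty$ for every stationary $\pi$. Integrating \eqref{drift} gives $\int R^2d\pi\le CT$. Along a run, the martingale part of $W(z_k)$ has increments bounded in $L^2$, so it is $o(k)$ almost surely. Summing \eqref{drift} gives the pathwise bound.

\emph{Part (b).} By (a), the empirical measures of a run are almost surely tight. Their limit points are almost surely stationary, by the martingale strong law applied to a countable dense set of test functions. It suffices to prove $\int\rho^jd\pi\le C_jT^{j/2}$ for every stationary $\pi$.

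On a small ball about a minimizer $O$, the function $t=W-W(O)$ satisfies $t\asymp\rho^2$, uniformly in $\alpha$. Choose $t_0>0$ so that the subset $\{t\le2t_0\}$ of this ball lies in the ball of half the radius. On the ball replace $W$ by $W(O)+\psi(t)$, where
\[
\psi'(t)=\min(t/t_0,1)^j,\qquad\psi(t)=t\quad\text{for }t\ge t_0.
\]
Do this at each minimizer and call the result $W_j$. On $\{t\le2t_0\}$, Taylor's formula, \eqref{drift} and Young's inequality give
\[
\E\Delta W_j\le\kappa\big(-c\rho^{2j+2}+CT(\rho+\eps)^{2j}\big)\le\kappa\big(-c\rho^{2j+2}+CT^{j+1}\big).
\]
Elsewhere $\Delta W_j=\Delta W$. Let $B$ be the union of small fixed balls about the saddles, and let $aB$ denote the union with radii multiplied by $a$. Outside $B$ and the sets $\{t\le2t_0\}$, $R$ is bounded below. Integrating $\E\Delta W_j$ therefore gives
\begin{equation}\label{loc}
\int_{(2B)^c}\rho^{2j+2}d\pi+\int_{2B}R^2d\pi\le CT^{j+1}+CT\pi(B).
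\end{equation}

It remains to bound $\pi(B)$. At a saddle, let $-\sigma_1^2,\dots,-\sigma_l^2$ be the negative eigenvalues of $S$, with $\sigma_i>0$. In eigencoordinates centered at the saddle, the unstable coordinates of $X$ are $v_i+\sigma_ix_i$. By \cite{Kel}, $X$ has a locally invariant $C^3$ center--stable manifold, tangent to their common kernel. It is the zero set of a $C^3$ map $w$ into $\R^l$ with $w_i=v_i+\sigma_ix_i+O(R^2)$.

Invariance gives $Dw\,X=M(z)w$, with $M$ continuous and equal to $\mathrm{diag}(\sigma_i)$ at the saddle. Using Assumption \ref{ass}(iii), we may take $B$ so small that on $3B$
\[
w\cdot Dw\,X\ge c|w|^2,\qquad\E|Dw\,G_\xi|^2\ge c.
\]
On $2B$ we have $\Delta w=\eps Dw\,X+\eps Dw\,G_\xi+O(\kappa R+\eps^2)$, and so $\E|\Delta w|^2\ge c\eps^2$. Let $q=|w|^2+a_1\eps$, with a constant $a_1\geq1$. Expanding the square and using Young's inequality,
\[
\E\Delta q\ge c\eps(|w|^2+\eps)-C\eps\alpha^2R^2,\qquad
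\frac{(\Delta q)^2}{q}\le\frac{C\eps}{a_1}(|w|^2+\eps^2).
\]
Fix $a_1$ large. Since $|\Delta q|\le q/2$ and $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain
\[
\E\Delta\ln q\ge c\eps-C\alpha^2R^2\quad\text{on }2B.
\]
Let $0\le\chi\le1$ be smooth, equal to $1$ on $\frac43B$ and supported in $\frac53B$. In the identity
\[
\Delta(\chi\ln q)=\chi\,\Delta\ln q+\ln q(F_\xi z)\,\Delta\chi,
\]
the last term is $O(\eps\ln(1/\eps))$. It vanishes outside $2B\setminus B$, and on that set $R\ge c$. Integrate against $\pi$, and use $\alpha^2/\eps=\alpha/T$ and \eqref{loc}:
\[
\pi(B)\le C\Big(\frac\alpha T+\ln\frac1\eps\Big)\int_{2B}R^2d\pi\le C\Big(\alpha+T\ln\frac1\eps\Big)\big(T^j+\pi(B)\big).
\]
Under the smallness hypothesis, $\pi(B)\le T^j$. By \eqref{loc}, $\pi(2B)\le CT^j$ and $\int_{(2B)^c}\rho^{2j+2}d\pi\le CT^{j+1}$. H\"older's inequality completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma \ref{yomdin}}\label{appB}

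We give Yomdin's argument \cite{Yom} for curves. Discarding finitely many steps preserves null sets and $\lambda$. With $z_k=\varphi_k(z)$, it therefore suffices to treat
\[
\mathcal B=\{z':|\varphi_k(z')-z_k|\le\delta\text{ for all }k\ge0\}.
\]
Fix integers $r\ge2$ and $n\ge1$. Let $\Theta_j$ be the map from time $jn$ to time $(j+1)n$, written in the coordinates $(z'-z_k)/\delta$ at both ends. Then $\|D\Theta_j\|\le2^n$. By Assumption \ref{ass}(i), its derivatives of orders $2,\dots,r$ are at most $1$ if $\delta$ is small in terms of $n$ and $r$.

Call a curve $\gamma:[0,1]\to\R^{2d}$ \emph{tame} if its derivatives of orders $1,\dots,r$ are bounded by $1$. Whenever we restrict a curve to a subinterval, we reparametrize it affinely by $[0,1]$. The constants $C_r$ below do not depend on $n$.

If $\gamma$ is tame, then $g=\Theta_j\circ\gamma$ satisfies $|g^{(r)}|\le C_r2^n$. Cut $[0,1]$ into at most $C_r2^{n/r}$ intervals, so that $|g^{(r)}|\le1$ on each piece. On such a piece, $g$ and its Taylor polynomial $p$ of degree $r-1$ differ by at most $1$, together with their first $r$ derivatives. Thus $\{|g|\le1\}\subset\{|p|\le2\}$, and the latter set is a union of at most $2r$ intervals. After restricting to one of them, all derivatives of $p$ are at most $C_r$, by equivalence of norms on polynomials of degree below $r$. The same then holds for the first $r$ derivatives of $g$, and $C_r$ further cuts make $g$ tame. So $\{|g|\le1\}$ is covered by at most $C_r2^{n/r}$ intervals on which $g$ is tame.

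Start from a segment $\ell$ of length $\delta$ in a coordinate direction $e$, and iterate. A tame curve has length at most $1$, so
\[
\frac1\delta\int_{\ell\cap\mathcal B}|D\varphi_{jn}\,e|\le(C_r2^{n/r})^j .
\]
Choose $r$, and then $n$, so that $C_r2^{n/r}<\exp(\lambda_0n)$. By Markov's inequality and the Borel--Cantelli lemma, at almost every point of $\ell\cap\mathcal B$ we have $|D\varphi_{jn}e|\le\exp(\lambda_0jn)$ for all large $j$. Intermediate times cost a factor of at most $2^n$. Fubini's theorem in each coordinate direction gives $\lambda\le\lambda_0$ almost everywhere on $\mathcal B$.\hfill$\blacksquare$

\end{document}
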